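# Condensation, critical connectivity, and the limits of compression in the implicit model of modularity

Claude

*Autonomous unpublished manuscript*

## Abstract

A community detection objective defines a joint distribution of networks and partitions, for which maximizing the objective is optimal inference. For modularity, this implicit model has been identified with a planted partition into equal groups, reached through a discontinuous transition. Here we ask what the model generates when no symmetry between groups is assumed, and answer rigorously for $N\to\infty$ nodes with fixed average degree $c$ and fixed resolution. The transition is continuous, and occurs at an inverse temperature of order $N\ln\ln N$. When the limiting modularity lies strictly between zero and one, there are of order $\ln\ln N$ communities, which together occupy only of order $N/\ln N$ nodes. Without any tuning, each of them lies in the critical window of the Erdős–Rényi connectivity transition, and we compute the fraction that are connected. In a range of lower temperatures, and for $c$ up to order $\ln N$, the communities cover a fraction $\min(1,c/\ln N)$ of the nodes. We also obtain the description length to leading order. Without degree correction, modularity compresses no large connected network with $c<4$, and this constant is sharp.

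## I. Introduction

Modularity maximization [1,2] is among the most widely used ways of dividing a network into communities. It is defined without reference to how the network was formed, yet its results are routinely read as statements about network formation. It is therefore important to know which networks the method expects to see.

Peixoto and Kirkley [3] gave this question a precise form. They associate with modularity $Q$ the distribution proportional to $\mathrm e^{\beta Q(A,b)}$ over networks $A$ and partitions $b$. Its samples are the problem instances for which modularity maximization is optimal, and its negative logarithm is a description length. To evaluate it, they show that the planted partition with equal groups is a stationary point of the entropy, and take this point to be asymptotically dominant. From this they obtain a discontinuous transition, a range of modularities that is never generated, and homogeneous instances that are easy to solve.

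That calculation is the closest precedent for ours. Other connections between modularity and inference start from a planted partition likelihood [4]. In that setting Gösgens *et al.* [5] rigorously analyzed the prior on partitions implied by Erdős–Rényi modularity. Gibbs distributions over the partitions of a given network [6–8] and the maximum modularity of random graphs [9] have also been studied. To our knowledge, the joint distribution, in which the network adapts to the partition, has not been solved.

There is a simple reason to doubt that equal groups dominate it. Modularity counts edges and degrees, but not nodes. Confining all the edges to half of the nodes costs an entropy of order $N$. It also frees the other half to be partitioned at will, which gains an entropy of order $N\ln N$. We are thus led to ask: *how far do the communities of the implicit model shrink, and what stops them?*

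We show that, at fixed average degree and throughout the ordered side of the transition, they shrink until they reach the threshold of connectivity. Edge condensation is familiar from exponential random graph models [10], but here it is driven by the entropy of the partitions. Our proofs use counting and the switching method [11].

The paper is organized as follows. In Sec. II we define the model and give its density of states. In Sec. III we describe its typical instances. In Sec. IV we draw the consequences for compression, and in Sec. V we consider degree correction. We close with a discussion in Sec. VI. The longer proofs are in the appendices.

## II. The implicit model of modularity

Let $A$ be a simple graph with $N$ nodes and $E$ edges, and let $c=2E/N$. As in Ref. [3], a partition $b$ divides the nodes into any number $B$ of nonempty groups labelled $1,\dots,B$. Group $r$ has $n_r$ nodes, $m_r$ internal edges and degree sum $e_r$. Edges between different groups are called external. For a fixed resolution $\gamma>0$,

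$$
Q(A,b)=\sum_r\left[\frac{m_r}{E}-\gamma\left(\frac{e_r}{2E}\right)^2\right],
\qquad
P_\beta(A,b)=\frac{\mathrm e^{\beta Q(A,b)}}{Z(\beta)} .
\tag{1}
$$

This is the sparse model of Ref. [3], conditioned on $E$. We take $\beta\ge0$ and write $\theta=\beta/E$. Limits are for $N\to\infty$, and "fixed $c$" means that $2E/N$ tends to a positive constant.

Let $\Xi_\ge(q)$ be the number of pairs $(A,b)$ with $Q\ge q$, and define

$$
\theta_c=\ln\frac{2\mathrm e^2\gamma\,(\ln N)^2\ln\ln N}{c^2},
\qquad
I(x)=x+(1-x)\ln(1-x).
$$

**Theorem 1.** *Fix $c$. For every fixed $0<q<1$,*

$$
\ln\Xi_\ge(q)=\ln Z(0)-E\,[\,q\theta_c+I(q)\,]+o(N).
\tag{2}
$$

*If $\theta=\theta_c+t$ with $t$ fixed, then $\ln Z(\beta)=\ln Z(0)+E\psi(t)+o(N)$, where $\psi(t)=0$ for $t\le0$ and $\psi(t)=t-1+\mathrm e^{-t}$ for $t>0$. Moreover,*

$$
Q\to\max(0,\,1-\mathrm e^{-t}),
\tag{3}
$$

*and any fixed deviation from this limit has probability $\mathrm e^{-\Omega(N)}$.*

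The transition is therefore continuous on this scale, and every modularity in $(0,1)$ is typical at some temperature. It takes place at $\beta\sim cN\ln\ln N$. For comparison, when $c>2$ the equal-group calculation gives a jump at the much larger value $\beta\sim N\ln N$.

## III. Typical problem instances

### A. Communities at the connectivity threshold

Our main result describes the samples on both sides of the transition.

**Theorem 2.** *Fix $c$ and $t$, and let $\theta=\theta_c+t$. If $t<0$, then with probability tending to one every group has at most $\ln^3N$ nodes. If $t>0$, put $q=1-\mathrm e^{-t}$. Then the following hold with probability tending to one.*

*(a) There are $(2\gamma q+o(1))\ln\ln N$ groups, called communities, each with*

$$
n_r=(1+o(1))\frac{cN}{2\gamma\ln N\ln\ln N},
\qquad
m_r=(1+o(1))\frac{E}{2\gamma\ln\ln N},
$$

*and with $O(n_r)$ external edges.*

*(b) The other groups have at most $\ln^3N$ nodes each, and at most $\sqrt N$ internal edges in total. They number $(1+o(1))N/(2\ln2)$, and $(1+o(1))N/2$ of them are singletons.*

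*(c) Every community satisfies*

$$
\frac{2m_r}{n_r}=\ln n_r-\ln\lambda+o(1),
\qquad
\lambda=(\ln2)\exp\!\left[-(1-\mathrm e^{-1})\,c\,(1-q)\right].
\tag{4}
$$

*The fraction of communities that induce a connected subgraph is $\mathrm e^{-\lambda}+o(1)$.*

A typical instance thus has a core of about $qcN/\ln N$ nodes, which carries a fraction $q$ of the edges. Almost every node lies outside the core, in a tiny group with no internal edge.

Equation (4) fixes the average internal degree up to a vanishing additive error, and places it in the critical window for connectivity [12]. This holds for all $c,\gamma,t>0$. The limiting fraction of connected communities always lies between $1/2$ and $1$, and does not depend on the resolution.

The intuition is as follows. A node with no neighbor in its own community can leave at little cost, and it has of order $N$ small groups to choose from. A community therefore sheds nodes while keeping its edges, and its internal degree rises. The process stops when only a bounded number of such nodes remain, which is precisely the connectivity threshold.

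### B. When do the communities cover the network?

This argument suggests that shrinking should cease once the network is dense enough. At lower temperatures we can locate the boundary.

**Theorem 3.** *Suppose that $c$ is bounded away from zero, that $c=O(\ln N)$, and that $3\ln\ln N\le\theta\le(\ln N)^{O(1)}$. Put*

$$
\rho=\min(1,\,c/\ln N).
$$

*With probability tending to one there are $(1+o(1))\gamma\theta$ groups that each have $(1+o(1))\rho N/(\gamma\theta)$ nodes and $(1+o(1))E/(\gamma\theta)$ internal edges.*

These groups contain almost all the edges, and a fraction $\rho$ of the nodes. In this range, the picture of equal communities covering almost the whole network is correct exactly when $c\ge(1-o(1))\ln N$.

## IV. Compression

### A. The description length

Up to the $O(\ln N)$ nats that encode $E$, the description length of Ref. [3] and its Erdős–Rényi baseline are

$$
\Sigma(A,b)=\inf_{\beta\ge0}\,[-\beta Q(A,b)+\ln Z(\beta)],
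\qquad
\Sigma_{\rm ER}=\ln\binom{\binom N2}{E}.
$$

A partition compresses the network if $\Sigma<\Sigma_{\rm ER}$.

**Theorem 4.** *Fix $c$ and $0<\epsilon<1$.*

*(a) For any $0\le\beta\le N^{2-\epsilon}$, with probability tending to one some set of $o(N)$ nodes spans all but $o(N)$ of the internal edges.*

*(b) Uniformly over pairs $(A,b)$ with $0\le Q\le1-N^{-1+\epsilon}$,*

$$
\Sigma-\Sigma_{\rm ER}=N\ln N+E\ln(1-Q)+O(N\ln\ln N).
\tag{5}
$$

Part (a) shows that condensation persists far beyond the transition. Part (b) shows that every fixed value $0\le Q<1$ gives the same leading excess, $N\ln N$. For $c>2$, compression begins only at $1-Q=N^{-2/c+o(1)}$.

**Corollary 5.** *For fixed $c<4$ and large $N$, no partition compresses any connected network. For fixed $c>4$ and large $N$, some connected networks are compressed.*

*Proof.* We use the bound behind the resolution limit [13]. A connected network has at least $B-1$ external edges, so

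$$
1-Q\ge\frac{B-1}{E}+\frac\gamma B\ge2\sqrt{\gamma/E}-\frac1E .
$$

Since $\Sigma$ is nonincreasing in $Q$, Eq. (5) gives $\Sigma-\Sigma_{\rm ER}\ge(1-c/4-o(1))N\ln N$. For $c>4$, take $\lfloor\sqrt N\rfloor$ nearly equal connected groups, joined in a chain by single edges. Then $1-Q=\Theta(N^{-1/2})$, and Eq. (5) equals $(1-c/4+o(1))N\ln N<0$. ∎

The correction already matters at finite sizes. Take $N=10^7$, $c=5$ and $\gamma=1$, and let ten groups share all the edges equally, so that $Q=0.9$. If the groups have $10^6$ nodes each, Stirling's formula gives about $\Sigma_{\rm ER}-3.45N$ for the logarithm of the number of configurations. If they have $4\times10^5$ nodes each and the remaining nodes are partitioned freely, it gives about $\Sigma_{\rm ER}+0.24N$. The first count suggests substantial compression, while the second rules it out.

### B. The price of a general model

Reference [3] reports that the nested stochastic block model (NSBM) encodes the instances of modularity with a penalty of only $O(\ln N)$, on the basis of planted partition samples. For the exact model the penalty is larger.

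**Corollary 6.** *For fixed $c$ and $\theta=\theta_c+t$ with fixed $t>0$, we have $D_{\rm KL}(P_\beta\|P_{\rm NSBM})=\Omega(N)$.*

*Proof.* Under the NSBM prior [14], the group sizes given $B$ form a uniformly random composition of $N$. The number of singletons has mean $B(B-1)/(N-1)$. By Azuma's inequality applied to the cut points, deviations of order $N$ have probability $\mathrm e^{-\Omega(N)}$. For $B\sim N/(2\ln2)$ the mean is about $0.52N$, whereas Theorem 2(b) gives $N/2$. Hence some event has probability $1-o(1)$ under $P_\beta$ and $\mathrm e^{-\Omega(N)}$ under the NSBM. The data processing inequality gives the claim. ∎

This lower bound comes from the small groups. It does not say that the NSBM misses the communities.

## V. Degree correction

Fixing the degree sequence prevents the edges from gathering on a few nodes. The network can nevertheless still separate into two parts, now according to degree.

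**Proposition 7.** *Restrict Eq. (1) to graphs with prescribed degrees $3\le k_i\le\Delta$, with $\Delta$ fixed. Let $\theta=2\ln N/k_*$, where $k_*$ is a fixed noninteger with $\Omega(N)$ degrees on each side of it. With probability tending to one, and apart from $o(N)$ exceptional nodes, all edges at nodes with $k_i>k_*$ are internal and all edges at nodes with $k_i<k_*$ are external.*

In this regime the model expects perfectly separated communities among the nodes of high degree, and none among the others.

## VI. Discussion

We have determined the typical instances of the implicit model of modularity across its transition at fixed average degree. The model is a mixture of block models, as observed in Ref. [3], but the dominant ones consist of a small core of critically connected communities and a large unclustered remainder. The equal-group count remains a valid lower bound on the description length. Our results therefore reinforce the conclusion of that work that modularity compresses poorly.

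The statements are asymptotic, and expansions in $\ln\ln N$ converge very slowly. At realistic sizes there are only a few communities, and we expect visible jumps in $Q$ when their number changes. We have not analyzed these jumps.

The constant $\ln2$ in Theorem 2 comes from counting labelled partitions. The entropy that drives condensation does not, since unlabelled partitions also number $\mathrm e^{(1+o(1))N\ln N}$. The same entropy is available to any objective that ignores isolated nodes, including Infomap. Which of these objectives also lead to critical connectivity remains open.

## Appendix A: Counting partitioned networks

Let $P_0$ be the uniform distribution on pairs $(A,b)$. We write $\langle\cdot\rangle_0$ and $\langle\cdot\rangle_\beta$ for averages under $P_0$ and $P_\beta$. The weight of a configuration is

$$
\omega=\mathrm e^{\beta Q}=\exp\Big(\theta\sum_r m_r-\frac{\gamma\theta}{4E}\sum_r e_r^2\Big)\le\prod_r\mathrm e^{\theta m_r-\gamma\theta m_r^2/E},
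\tag{A1}
$$

because $e_r\ge2m_r$. Thus $Z(\beta)/Z(0)=\langle\omega\rangle_0$. In this appendix $c$ is bounded away from zero and is $O(\ln N)$.

### 1. The uniform distribution

Let $F_n$ be the number of labelled partitions of $n$ nodes. The numbers $\pi_j=(\ln2)^j/j!$, $j\ge1$, form a probability distribution with mean $2\ln2$. The group sizes of a uniform partition are independent draws from $\pi$, conditioned on a partial sum hitting $n$. That event has probability $F_n(\ln2)^n/n!$, so the renewal theorem gives the classical estimate

$$
F_n\sim\frac{n!}{2(\ln2)^{n+1}}.
\tag{A2}
$$

By Cramér's bound, the numbers of groups and of singletons are within $\eta n$ of $n/(2\ln2)$ and $n/2$, except with probability $\mathrm e^{-\Omega(n)}$, for every fixed $\eta>0$. Since $N$ has $2^{N-1}$ compositions,

$$
\Big\langle\prod_r n_r!\Big\rangle_0=\frac{2^{N-1}N!}{F_N}\le2^N.
\tag{A3}
$$

To *split* a group of $n$ nodes is to replace it by $n$ singletons with consecutive labels, shifting the later labels. This can be done in $n!$ ways, and can be undone given $n$ and the first label. Consequently, the probability that there are groups of sizes $n_1,\dots,n_K$, in this order, is at most $\prod_r(N/n_r!)$. In particular, with probability tending to one no group has more than $\ln N$ nodes.

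Now let $M=\binom N2$, and take disjoint classes of node pairs with sizes at most $p_jM$. Put $m=\sum_jm_j=xE$. The probability that a uniform graph has $m_j$ edges in class $j$ for every $j$ is at most

$$
\frac{(E)_m}{(M)_m}\prod_j\frac{(p_jM)^{m_j}}{m_j!}
=\mathrm e^{-EI(x)+O(\ln^2N)}\prod_j\frac{(Ep_j)^{m_j}}{m_j!}.
\tag{A4}
$$

Here we used the estimates $(E)_m=E^m\mathrm e^{-EI(x)+O(\ln N)}$ and $(M)_m=M^m\mathrm e^{O(c^2)}$ for the falling factorials.

### 2. Upper bound

Assume here that $1\le\theta\le(\ln N)^{O(1)}$. Call a group *large* if it has more than $n_0=N\mathrm e^{-\sqrt{\ln N}}$ nodes, and *small* otherwise. Put

$$
\ell=\max(c,\ln N)=\frac c\rho,\qquad
\tau=\theta-\ln\frac{\mathrm e^2\gamma\theta}{\rho^2},\qquad
J(u)=u-1-\ln u .
$$

The function $J$ is nonnegative, vanishes only at $1$, and satisfies $J(u)\ge u/2-1$. For a large group with $n$ nodes and $m\ge1$ internal edges define

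$$
u=\frac{n\ell}{2m},\qquad v=\frac{\gamma\theta m}{E},\qquad D(n,m)=m\,[J(u)+J(v)],
$$

and set $D(n,0)=n\ell/2$. Then $D\ge n\ell/4-m$. The contribution of such a group will be

$$
\zeta(n,m)=\frac N{n!}\,\frac{(E\mathrm e^\theta n^2/N^2)^m}{m!}\,\mathrm e^{-\gamma\theta m^2/E}.
$$

Since $m!\ge(m/\mathrm e)^m$, the middle factor is at most $(\mathrm e^{3+\tau}u^2v)^m$. Since $n>n_0$, we have $\ln(N/n!)\le-(1-o(1))n\ell+(\ell-\ln N)n$. Therefore

$$
\ln\zeta\le m[\tau-2J(u)-J(v)+o(u)]+(\ell-\ln N)n .
$$

Using one copy of $J(u)$ to absorb the error, we obtain, uniformly in $n>n_0$ and $m\ge0$,

$$
\ln\zeta(n,m)\le\tau m-D(n,m)+(\ell-\ln N)n+o(m).
\tag{A5}
$$

The *profile* of a configuration consists of the list of pairs $(n_r,m_r)$ of its large groups, and the total number $m_0$ of internal edges in small groups. There are at most $\mathrm e^{\sqrt{\ln N}}$ large groups, and hence $\mathrm e^{o(N)}$ profiles.

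Apply Eq. (A4) with $p_r=n_r^2/N^2$ for each large group, and with $p_0=n_0/N$ for all pairs inside small groups together. With its weight, the last class contributes

$$
\frac{(E\mathrm e^\theta n_0/N)^{m_0}}{m_0!}
\le\exp\!\big[(\tau-1)m_0+E\mathrm e^{\theta-\tau+1}n_0/N\big]
=\mathrm e^{(\tau-1)m_0+o(E)}.
$$

By Eq. (A1) and the splitting bound, each large group contributes at most $\zeta(n_r,m_r)$. For a profile with $xE$ internal edges in total, this gives

$$
\ln\langle\omega\,\mathbf 1_{\rm profile}\rangle_0
\le E[\tau x-I(x)]-m_0-\sum_rD(n_r,m_r)+(\ell-\ln N)N+o(E).
\tag{A6}
$$

### 3. Lower bound

Let $K$, $s$ and $m=xE$ be integers with $Ks\le N$, $K=o(m)$ and $m=o(Ks^2)$. Assume one of the following:

- $x=1$;
- $c$ is fixed, $x$ is bounded away from $0$ and $1$, $Ks=o(N)$, and $K\le\ln N$.

With $h(x)=-x\ln x-(1-x)\ln(1-x)$, we claim that

$$
\ln P_0\Big(Q\ge x-(1+o(1))\frac{\gamma x^2}{K}\Big)
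\ge Eh(x)+m\ln\frac{Ks^2}{N^2}-Ks\ln s-o(E).
\tag{A7}
$$

Give the first $K$ groups $s$ nodes each, and partition the other nodes arbitrarily. By Eq. (A2), such partitions have probability $\Omega\big((\ln2)^{Ks}/s!^K\big)=\Omega(s^{-Ks})$.

Divide $m$ internal edges as evenly as possible among these $K$ groups, and place the other edges among the other nodes. By Stirling's formula, the number of such graphs is

$$
\Big(\frac{\mathrm eKs^2}{2m}\Big)^m\Big(\frac{\mathrm eN^2}{2(E-m)}\Big)^{E-m}\mathrm e^{o(E)},
$$

out of a total of $(\mathrm eN^2/2E)^E\mathrm e^{o(E)}$. This gives the right side of Eq. (A7).

The $K$ groups contribute $x-(1+o(1))\gamma x^2/K$ to $Q$. If $x=1$, the other groups contribute nothing. If $x<1$, a fraction $1-o(1)$ of our configurations have all other group sizes and degrees at most $\ln N$. The other groups then lower $Q$ by $O(\ln^2N/N)=o(1/K)$. This proves the claim.

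## Appendix B: Proofs of Theorems 1 and 3

*Proof of Theorem 1.* For fixed $c$ and $\theta=\theta_c+t$ we have $\ell=\ln N$, $\theta\sim2\ln\ln N$ and $\tau=t+o(1)$. Summing Eq. (A6) over profiles gives

$$
\ln\langle\omega\rangle_0\le E\max_{0\le x\le1}[tx-I(x)]+o(N)=E\psi(t)+o(N).
$$

Markov's inequality with $t=-\ln(1-q)$ then yields the upper bound in Eq. (2).

For the lower bound, fix $\eta>0$. Use Eq. (A7), after rounding, with

$$
x=q+\frac{q+\eta}{\theta_c},\qquad K\sim\gamma q\theta_c,\qquad Ks\sim\frac{2m}{\ln N}.
$$

The modularity guaranteed there exceeds $q$ for large $N$. We have $\ln(Ks^2/N^2)=\ln q-\theta_c+2+o(1)$ and $Ks\ln s=2m+o(N)$. The right side of Eq. (A7), divided by $E$, is therefore

$$
h(q)+q\ln q-x\theta_c+o(1)=-q\theta_c-I(q)-\eta+o(1).
$$

Letting $\eta\to0$ proves Eq. (2).

The inequality $Z(\beta)\ge\mathrm e^{\beta q}\,\Xi_\ge(q)$, optimized over $q$, gives the matching lower bound on $Z$. Finally, $\psi$ is differentiable with $\psi'(t)=\max(0,1-\mathrm e^{-t})$. Chernoff's bound, using the values of $Z$ at $t\pm\delta$ for small fixed $\delta$, gives Eq. (3) with exponentially small deviation probabilities. ∎

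*Proof of Theorem 3.* The hypotheses imply $\tau\to\infty$. Use Eq. (A7) with $x=1$, $K=\lceil\gamma\theta\rceil$ and $s=\lfloor\rho N/K\rfloor$. The configurations counted have $\theta Q\ge\theta-1-o(1)$. Since $Ks\ln s\le\rho N\ln N=2E-(\ell-\ln N)N$, we get

$$
\ln\langle\omega\rangle_0\ge E(\tau-1)+(\ell-\ln N)N-o(E).
$$

Because $I$ is continuous, $I(1)=1$ and $\tau\to\infty$, we have $\tau(1-x)+I(x)-1\ge1-x-o(1)$ uniformly in $x$. By Eq. (A6), each profile has probability at most

$$
\exp\Big[-E(1-x)-m_0-\sum_rD(n_r,m_r)+o(E)\Big].
$$

A union bound shows that, with probability tending to one, $E(1-x)$, $m_0$ and $\sum_rD$ are all $o(E)$. So all but $o(E)$ edges lie inside large groups with $u,v=1+o(1)$, which is the assertion. ∎

## Appendix C: Proof of Theorem 2

Here $c$ and $t\ne0$ are fixed, and $\mathrm e^\theta=(\ln N)^{2+o(1)}$. We say that an event is *typical* if it fails with probability $o(1/\ln N)$. Statements proved for every fixed tolerance are turned into $o(1)$ statements by letting the tolerance decrease slowly.

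We repeatedly use the following double count. Suppose each object of one kind is mapped to configurations whose total weight is at least $a$ times its own, and each configuration arises in at most $a'$ ways. Then the total weight of the objects is at most $a'/a$ times that of their images.

### 1. Moving edges

Call $b$ *good* if at most $N/\sqrt{\ln N}$ nodes lie in large groups. Since $|\beta Q|=O(N\ln\ln N)$, Eq. (A3) gives $\langle\prod_rn_r!\rangle_\beta\le\mathrm e^{O(N\ln\ln N)}$. By Markov's inequality, $b$ is typically good.

Take a good $b$ and a graph with $E-m$ edges, and define its weight by the exponential formula in Eq. (A1). A *free pair* consists of two nonadjacent nodes in different small groups. There are $f=(1-o(1))N^2/2$ free pairs.

Add $m$ of them as edges, uniformly at random. The increase of each $e_r$ is hypergeometric, with mean at most $3mn_0/N$ and variance at most its mean. These means sum to $2m$. Hence $\sum_re_r^2$ increases on average by $O(mn_0)=o(mE/\theta)$. By Jensen's inequality, the total weight of the $\binom fm$ completions is at least

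$$
\binom fm\mathrm e^{-o(m)}
\tag{C1}
$$

times the initial weight.

Deleting an internal edge divides the weight by at most $\mathrm e^\theta$, and deleting an external edge does not decrease it. Now delete one prescribed edge and add a free pair. Each image arises in at most $E$ ways, and all other edges are kept. By Eq. (C1) and induction, for good $b$ and any set $H$ of pairs, $j$ of which are internal,

$$
P_\beta(H\subseteq A\mid b)\le(2c/N)^{|H|}\mathrm e^{\theta j}.
\tag{C2}
$$

Union bounds then show that three properties are typical.

1. All degrees are at most $\ln^3N$. A given degree reaches $k$ with probability at most $(2c\,\mathrm e^{\theta+1}/k)^k$.
2. Every small group has $m_r<n_r$. For $2\le n_r\le n_0$, this fails with probability at most $(c\,\mathrm e^{\theta+1}n_r/N)^{n_r}\le N^{-2+o(1)}$.
3. Every large group has at most $12cn_r$ external edges. It has $k$ or more with probability at most $(2\mathrm ecn_r/k)^k$.

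### 2. The small groups are tiny

Splitting a group with $n$ nodes and fewer than $n$ internal edges divides the weight by at most $\mathrm e^{\theta n}$. The expected number of such groups is therefore at most $N\mathrm e^{\theta n}/n!$. Summing over $n>\ln^3N$ and using property 2, we find that typically all small groups have at most $\ln^3N$ nodes.

Given a good partition with this property, Eq. (C2) bounds the mean of $m_0$ by $\ln^6N$. So typically $m_0\le\sqrt N$.

### 3. The large groups are alike

Consider a configuration with good $b$ and a marked large group with counts $(n,m)$. If $t>0$, require also that $Q\ge q-o(1)$, which is typical by Theorem 1. There are then at most $(\mathrm e^{-t}+o(1))E$ external edges.

Delete the $m$ internal edges of the marked group, and split it. This lowers $\sum_re_r^2$ by at least $4m^2$, so it multiplies the weight by at least $\mathrm e^{-\theta m+\gamma\theta m^2/E}$. The new partition is good. Now add $m$ free pairs.

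An image has at most $E'$ external edges, where we take $E'=E$ if $t<0$, and $E'=(\mathrm e^{-t}+o(1))E+m$ if $t>0$. To undo the operation it suffices to specify the first label, the deleted edges and the added edges. So each image arises in at most $N\binom{\binom n2}{m}\binom{E'}m$ ways. By Eq. (C1) and $\binom{E'}m/\binom fm\le(E'/f)^m$, the expected number of these marked groups is at most

$$
\zeta(n,m)\,(E'/E)^m\,\mathrm e^{o(m)}.
\tag{C3}
$$

Suppose $t<0$. By Eq. (A5), this is at most $\mathrm e^{tm-D+o(m)}$. Since $D\ge\max(0,n\ln N/4-m)$, it is $\mathrm e^{-\Omega(n\ln N)}$. Summing over $(n,m)$ shows that typically there is no large group. This proves the theorem for $t<0$.

From now on $t>0$. Since $m/E=v/(\gamma\theta)$, we have $\ln(E'/E)\le-t+o(1+J(v))$. So Eq. (C3) is at most $\mathrm e^{-D/2+o(m)}$. If $m=0$, or if $J(u)+J(v)\ge\eta$ for a fixed $\eta>0$, this is again $\mathrm e^{-\Omega(n\ln N)}$.

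Typically, therefore, every large group has $u,v=1+o(1)$, which gives the values of $n_r$ and $m_r$ in part (a). By property 3 its degree sum is

$$
e_r=(2+o(1))\frac{E}{\gamma\theta}.
\tag{C4}
$$

Small groups have $e_r\le\ln^6N$, so $\sum_r(e_r/2E)^2=o(1)$. With $K$ large groups, it follows that $Q=(1+o(1))K/(\gamma\theta)+o(1)$. Theorem 1 now gives $K\sim\gamma q\theta$, completing part (a).

### 4. The remainder of the network

Condition on the ordered list of large groups and on all edges touching them, and suppose these data are compatible with the typical properties above. There remain $(1-o(1))N$ nodes and $(1-q+o(1))E$ edges.

Let $U$ be the uniform distribution of a graph with this many edges on the remaining nodes, together with an independent uniform partition of those nodes. Relative to $U$, the conditional law has density proportional to

$$
\mathbf 1_{\text{all remaining groups are small}}\binom BK\exp\Big(\theta m_0-\frac{\gamma\theta}{4E}\sum_{r\ \rm small}e_r^2\Big).
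$$

This expression is at most $\mathrm e^{o(N)}$ when $m_0\le\sqrt N$. It is at least $\mathrm e^{-o(N)}$ when the remaining group sizes and the degrees in the remaining graph are at most $\ln N$, an event of $U$-probability $1-o(1)$. Hence any property that fails with $U$-probability $\mathrm e^{-\Omega(N)}$ is typical. By Appendix A1, this completes part (b).

Let $T$ be the set of nodes in small groups that are not singletons, so that $|T|\sim N/2$. Under $U$, the graph is independent of $T$, and each degree is asymptotically Poisson with mean $c(1-q)$. Moving one edge changes $\sum_{i\in T}\mathrm e^{-k_i}$ by at most $4$, where $k_i$ is the degree of $i$. Azuma's inequality therefore gives exponential concentration of this sum. The edges to large groups change it by only $o(N)$. Thus, typically,

$$
\frac1B\sum_{i\in T}\mathrm e^{-k_i}
=\frac{N/2}{N/(2\ln2)}\,\mathrm e^{-(1-1/\mathrm e)c(1-q)}+o(1)=\lambda+o(1).
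\tag{C5}
$$

### 5. Exchanging nodes

Define the *reduced state* by forgetting the positions of the internal edges of the large groups, while keeping their numbers $m_r$. The weight $\omega$ depends only on the reduced state. Hence a reduced state has probability proportional to

$$
\omega\prod_{r\ \rm large}\binom{\binom{n_r}2}{m_r},
$$

and given the reduced state, the large groups induce independent uniform graphs $G(n_r,m_r)$. Below, degrees and neighbors refer to the edges retained in the reduced state.

Let $\mathcal T$ be a typical set of reduced states having the properties proved so far. Let $p(n,m)$ be the expected number of large groups with counts $(n,m)$ on the event $\mathcal T$. Let $p^+(n,m)$ be the same on the larger event $\{K\le\ln N\}$. Then

$$
\sum_{n,m}[p^+(n,m)-p(n,m)]\le P_\beta(\mathcal T^{\rm c})\ln N=o(1).
\tag{C6}
$$

Let $S$ be a large group with counts $(n,m)$. Move into $S$ a node $i\in T$ that has no neighbor in $S$ or in its own group $r$. No internal edge count changes, and neither does $B$. For states within one move of $\mathcal T$, Eq. (C4) shows that the probability is multiplied by

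$$
\frac{\binom{\binom{n+1}2}{m}}{\binom{\binom n2}{m}}
\exp\Big[-\frac{\gamma\theta}{2E}k_i(e_S-e_r+k_i)\Big]
=(1+o(1))\,\mathrm e^{2m/n}\,\mathrm e^{-(1+o(1))k_i}.
\tag{C7}
$$

Here the logarithm of the first ratio is $(2m/n)[1+O(1/n+m/n^2)]=2m/n+o(1)$.

Only $o(N)$ nodes of $T$ are ineligible. Also $\sup_{k\ge0}|\mathrm e^{-(1+\delta)k}-\mathrm e^{-k}|\to0$ as $\delta\to0$. So by Eq. (C5), which survives a single move, the sum of Eq. (C7) over eligible nodes is $(1+o(1))\lambda B\,\mathrm e^{2m/n}$.

A reverse move chooses any node of the large group, and any small group containing none of its neighbors. There are $(1+o(1))nB$ such choices. Put $\mu=n\mathrm e^{-2m/n}$. Double counting first the forward moves that start in $\mathcal T$, and then the reverse moves that start in $\mathcal T$, gives

$$
p(n,m)\le(1+o(1))\frac\mu\lambda\,p^+(n+1,m),
\qquad
p(n,m)\le(1+o(1))\frac\lambda\mu\,p^+(n-1,m).
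\tag{C8}
$$

On the support of $p$, changing $n$ by one changes $\ln\mu$ by less than $N^{-1/2}$. Fix $\eta>0$, and let $R(a)$ be the sum of $p(n,m)$ over pairs with $\mu\le\lambda\mathrm e^{-a}$. Equations (C6) and (C8) give, uniformly for $a\ge\eta/2$,

$$
R(a)\le\mathrm e^{-\eta/4}\big[R(a-N^{-1/2})+o(1)\big].
$$

Iterate this $\lfloor\eta\sqrt N/2\rfloor$ times from $a=\eta$. The errors form a geometric series and $R\le\ln N$, so $R(\eta)=o(1)$. The second inequality in Eq. (C8) treats $\mu\ge\lambda\mathrm e^\eta$ in the same way. With probability tending to one, every large group therefore has $\mu=\lambda+o(1)$, which is Eq. (4).

The theorem of Erdős and Rényi [12] states that if $n\to\infty$ and $n\mathrm e^{-2m/n}\to\lambda\in(0,\infty)$, then $G(n,m)$ is connected with probability tending to $\mathrm e^{-\lambda}$. The communities are conditionally independent and their number diverges. Chebyshev's inequality completes part (c). ∎

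## Appendix D: Proof of Theorem 4

For any integer $1\le K=O(N^{1-\epsilon})$, use Eq. (A7) with $x=1$ and $s=\lfloor N/(K\ln N)\rfloor$. This gives

$$
\ln P_0(Q\ge1-2\gamma/K)\ge-E\ln K-O(N\ln\ln N).
\tag{D1}
$$

Let $0\le\theta=O(N^{1-\epsilon})$. Taking $K=\lceil1+\theta\rceil$, we obtain

$$
\ln\langle\omega\rangle_0\ge E[\theta-\ln(1+\theta)]-O(N\ln\ln N).
\tag{D2}
$$

For an upper bound, fix $b$ and all the counts $m_r=x_rE$. There are at most $2^{N+E}$ choices of counts. By Eqs. (A1) and (A4), the logarithm of the contribution of one choice to the average of $\omega$ given $b$ is at most

$$
E\sum_{r:\,x_r>0}x_r\Big[\theta+1+2\ln\frac{n_r}{Nx_r}+\ln x_r-\gamma\theta x_r\Big]+O(\ln^2N).
$$

Since $\ln y\le y$, we have $\sum_rx_r\ln(n_r/Nx_r)\le1$. Also $(1+\theta)x_r\mathrm e^{-\gamma\theta x_r}\le1+1/\gamma$. For groups with at most $\mathrm e^{\sqrt{\ln N}}$ nodes we have $x_r\le N^{-1+o(1)}$, so the last bound improves to $N^{-\epsilon/2}$.

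Let $m_*$ be the number of internal edges in those groups. As $\theta\ge\ln(1+\theta)$ and $\sum_rx_r\le1$, it follows that for every $b$,

$$
\ln\big\langle\omega\,N^{\epsilon m_*/2}\mid b\big\rangle_0\le E[\theta-\ln(1+\theta)]+O(N).
\tag{D3}
$$

Combining Eqs. (A3), (D2) and (D3) gives

$$
\Big\langle N^{\epsilon m_*/2}\prod_rn_r!\Big\rangle_\beta\le\mathrm e^{O(N\ln\ln N)}.
$$

By Markov's inequality, with probability tending to one $m_*=o(N)$, and the groups with more than $\mathrm e^{\sqrt{\ln N}}$ nodes contain $O(N\ln\ln N/\sqrt{\ln N})$ nodes in total. This proves part (a).

For part (b), Eq. (A2) gives $\ln Z(0)=\Sigma_{\rm ER}+N\ln N+O(N)$. The upper bound in Eq. (5) follows from Eq. (D3) with $1+\theta=1/(1-Q)$. The lower bound follows from $\Sigma\ge\ln\Xi_\ge(Q)$ and Eq. (D1) with $K=\lceil2\gamma/(1-Q)\rceil$. ∎

## Appendix E: Proof of Proposition 7

Now $P_0$ is uniform over partitions and over graphs with the given degrees. We use two consequences of the Bender–Canfield formula [15] for bounded positive degrees with even sum $2m$, as the number $n$ of nodes grows. A uniform pairing of the half-edges is simple with probability bounded away from zero, and the number of simple graphs is $m^m\mathrm e^{O(n)}$.

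Let $d_i$ be the number of internal edges at node $i$. There are $\mathrm e^{O(N)}$ ways to choose which half-edges are internal. Those of group $r$ can be paired in at most $(\Delta n_r)^{m_r}$ ways. Any $m$ prescribed pairs appear in a uniform pairing with probability at most $(\mathrm e/E)^m$. Given $b$, the vector $(d_i)$ therefore has probability at most

$$
\mathrm e^{O(N)}\prod_i\Big(\frac{n_{b_i}}N\Big)^{d_i/2}\le\mathrm e^{O(N)}\prod_in_{b_i}N^{-\min(1,d_i/2)}.
$$

We have $\prod_in_{b_i}\le\mathrm e^N\prod_rn_r!$ and $\omega\le N^{\sum_id_i/k_*}$. By Eq. (A3), this vector contributes at most $\mathrm e^{O(N)}N^{\sum_i\phi(d_i)}$ to $\langle\omega\rangle_0$, where

$$
\phi(d)=d/k_*-\min(1,d/2).
$$

For $k\ge3$ and $0<d<k$ we have $\phi(d)<(d/k)\phi(k)$. So $\phi$ has a unique maximum on $\{0,\dots,k\}$, at $d=k$ if $k>k_*$ and at $d=0$ otherwise.

For a lower bound, fix $K$ and divide the nodes with $k_i>k_*$ into $K$ groups of nearly equal size. Remove at most one node from each group to make its degree sum even. Let $n$ be the number of nodes left in these groups, and make all other nodes singletons. Such partitions have probability at least $(N-n)!/F_N\ge N^{-n}\mathrm e^{-O(N)}$. By the enumeration above, no edge leaves any of the $K$ groups with probability at least $(K+1)^{-E}\mathrm e^{-O(N)}$. In that case

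$$
\beta Q\ge\Big[\sum_{i:\,k_i>k_*}\frac{k_i}{k_*}-O(N/K)\Big]\ln N .
$$

As $K$ is arbitrary, $\ln\langle\omega\rangle_0\ge\big[\sum_i\max_{d\le k_i}\phi(d)-o(N)\big]\ln N$. For any fixed $\eta>0$, the vectors $(d_i)$ that miss the maximum at $\eta N$ or more nodes thus have total probability $\mathrm e^{-\Omega(N\ln N)}$. ∎
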